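\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sp}{\mathcal{S}_{dM}}
\newcommand{\G}{\mathcal{G}}

\title{\bf On the Consistency Theorem for the Generalized Heterogeneous Functional Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise fusion penalties are a common tool for finding latent subgroups in regression. The main theorem of Sun, Zhao and Xue (2026) asserts that a convex fusion penalty in scalar-on-function regression recovers both the subject-specific coefficient functions and the subgroups. We prove this theorem, as stated, with one application of the Cauchy--Schwarz inequality. The proof shows that its hypotheses are incompatible, so the theorem is true only vacuously. We then show that the statement presumably intended is false. With two or more large, separated subgroups and bounded coefficients, each of its two conclusions has exponentially small probability, for every bounded design and all positive tuning parameters. Finally, we give a self-contained proof that both conclusions do hold, under conditions that can be met, for a local minimizer of the loss with a truncated fusion penalty.
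\end{abstract}

\section{Introduction}

The effect of a functional covariate, such as a daily activity curve, often differs between people. \citet{sun2026} model this by giving every subject its own coefficient functions and fusing them with an $L_1$ penalty. Their main result, Theorem~1, concerns Gaussian responses and also appears in their earlier preprint \citep{sun2025}. It states that, under Conditions (C1) to (C6), some local minimizer of the penalized loss is consistent in the supremum norm and identifies the subgroups exactly.

Results of this form are known for concave penalties. \citet{ma2017} showed that the oracle estimator, which is computed from the true subgroups, is a local minimizer, and \citet{sunliu2022} extended the approach to the functional linear model. However, \citet{stokell2021} point out that such results hold under far weaker separation than any estimator needs in order to find the subgroups. Indeed, noise generally prevents label recovery in mixed regression \citep{chen2014}, and exact recovery in a Gaussian mixture requires a diverging separation \citep{ndaoud2022}. These limits matter for the loss of \citet{sun2026}, because it is convex and its local minimizers are therefore global.

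In this paper, we look for the simplest proof of their theorem. Our findings are as follows. First, the theorem as stated has a proof of a few lines, since (C1), (C3) and (C4) cannot hold together (Theorem~\ref{thm:main}). This establishes the full printed statement, but it gives no guarantee for the method. Second, the defect is more than a misprint. When (C4) is weakened or removed so that the conditions can be met, the statement becomes false (Theorem~\ref{thm:false}). We therefore do not prove the intended consistency result, and no proof of it exists. Third, we recover both conclusions for a truncated penalty under modified conditions (Theorem~\ref{thm:repair}). The original proof is in supplementary materials that were not available to us, and we use nothing from it.

Section~\ref{sec:method} describes the model and the two loss functions. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Materials at the end of this paper.

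\section{Methodology}\label{sec:method}

\subsection{Heterogeneous Functional Gaussian Method (HFGM)}

In this subsection, we recall the setting of \citet{sun2026}. Let $\ip{\cdot}{\cdot}$ be the inner product of $L_2[0,T]$, and let $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ be the usual norms on $[0,T]$. The model is
\[
Y_i=\alpha+\sum_{j=1}^p\ip{X_{ij}}{\beta_{ij}}+\epsilon_i,\qquad i=1,\dots,n.
\]
The coefficients are nonrandom, the vectors $(X_{i1},\dots,X_{ip})$ are i.i.d.\ copies of $(X_1,\dots,X_p)$, and the errors are i.i.d.\ $N(0,\sigma^2)$ and independent of the covariates. The quantities $p$, $T$ and $\sigma>0$ are fixed. For each $j$, equality of the $\beta_{ij}$ defines a partition $\G_j$ of the subjects into $\mathcal K_j$ subgroups. An estimate $\hat\beta$ defines a partition $\hat\G_j$ in the same way.

Let $\bm B=(B_1,\dots,B_{M+d})^T$ be the B-spline basis of fixed degree $d$ with $M+1$ equally spaced knots on $[0,T]$, and let $\Sp$ be its span. We take $d\ge2$ so that the roughness penalty below is defined. We use the standard facts \citep[Chapter~IX]{deboor2001} that
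\begin{equation}\label{eq:B}
B_l\ge0,\qquad \sum_l B_l=1,\qquad B_l\text{ is supported on an interval of length}\le\frac{(d+1)T}{M}.
\end{equation}
Write $\bm\gamma_{ij}=\int_0^T\bm B(t)X_{ij}(t)\,dt$. For $a\in\mathbb R$ and $f=(f_{ij})\in\Sp^{np}$, the HFGM loss is
\[
Q_n(a,f)=G_n(a,f)+\lambda_n\sum_{j}\sum_{i\ne i'}\|f_{ij}-f_{i'j}\|_1,
\]
where $\phi_n,\lambda_n>0$ are tuning parameters and
\[
G_n(a,f)=\frac1n\sum_{i}\Big(Y_i-a-\sum_j\ip{X_{ij}}{f_{ij}}\Big)^2+\phi_n\sum_{i,j}\|f_{ij}''\|_2^2 .
\]

\subsection{Truncated Fusion}

For the corrected theorem, we cap each fusion term at a level $\tau_n>0$, as \citet{pan2013} do in clustering:
\[
Q_n^{\tau}(a,f)=G_n(a,f)+\lambda_n\sum_{j}\sum_{i\ne i'}\min\{\|f_{ij}-f_{i'j}\|_1,\tau_n\}.
\]
The \emph{oracle estimator} is any minimizer of $G_n$ over the subspace on which $f_{ij}=f_{i'j}$ whenever $\beta_{ij}=\beta_{i'j}$. It exists because a nonnegative quadratic function on a finite-dimensional space attains its infimum.

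\section{Theory}\label{sec:theory}

\subsection{The Theorem as Stated}

We first list the conditions of \citet{sun2026}. Here $x_n\gtrsim y_n$ means that $x_n\ge cy_n$ for some $c>0$ and all large $n$, and each condition is imposed for every $j$.

\medskip
(C1) The $X_{ij}$ are i.i.d.\ over $i$, and $\|X_j\|_2\le C_X$ almost surely for a constant $C_X$.

(C2) Each $\beta_{ij}$ lies in the H\"older space $C^{p^*,v}$, with an integer $p^*\ge1$, $v\in[0,1]$ and $p^*+v\le d$.

(C3) For some $\psi_2>\psi_1>2$, we have $M=o(n^{1/\psi_1})$ and $M\gtrsim n^{1/\psi_2}$. Also $\phi_n=o(n^{-1/2})$ and $\lambda_n=o(n^{-3/2}M^{-1})$.

(C4) Almost surely, $\max_i\bm\gamma_{ij}^T\bm\gamma_{ij}\gtrsim M^{-1/2}$.

(C5) $\mathcal K_j=O(1)$, and the smallest subgroup in $\G_j$ has size $\gtrsim n$.

(C6) For a constant $C_3>0$, we have $\|\beta_{ij}-\beta_{i'j}\|_2>C_3$ whenever $i$ and $i'$ are in different subgroups of $\G_j$.

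\begin{theorem}[Theorem 1 of \citealp{sun2026}]\label{thm:main}
Under Conditions (C1) to (C6), there is a sequence $\xi_n\to0$ such that, with probability tending to one, $Q_n$ has a local minimizer $(\hat\alpha,\hat\beta)$ satisfying
\begin{equation}\label{eq:concl}
\max_{i,j}\|\hat\beta_{ij}-\beta_{ij}\|_\infty<\xi_n
\qquad\text{and}\qquad \hat\G_j=\G_j\ \text{ for all }j.
\end{equation}
\end{theorem}

The theorem holds because (C1) forces $\bm\gamma_{ij}^T\bm\gamma_{ij}=O(M^{-1})$, which contradicts (C4) once $M\to\infty$. One may suspect that $M^{-1}$ was meant in (C4), or that the basis was meant to be rescaled. The next subsection covers both readings.

\subsection{Inconsistency of HFGM}

In this subsection, we show that no replacement for (C3) and (C4) gives \eqref{eq:concl} in a heterogeneous model with bounded coefficients. Let $\Phi$ be the standard normal distribution function, and put
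\[
\Delta=C_X\max_{i,i'}\sum_{j=1}^p\|\beta_{ij}-\beta_{i'j}\|_2 .
\]

\begin{theorem}\label{thm:false}
Assume (C1), and let $M\ge1$ and $\phi_n,\lambda_n>0$ be arbitrary. Fix $j$, and suppose that two subgroups of $\G_j$ each have more than $r\ge1$ members. Let $\kappa$ be the supremum distance between their coefficient functions, and let $I$ be a fixed set containing $r$ subjects from each. Then each of the following events has probability at most $\Phi\big(\Delta/(\sqrt2\sigma)\big)^r$:
\begin{itemize}
\item[(a)] some local minimizer of $Q_n$ satisfies $\max_{i\in I}\|\hat\beta_{ij}-\beta_{ij}\|_\infty<\kappa/2$;
\item[(b)] some local minimizer of $Q_n$ satisfies $\hat\G_j=\G_j$.
\end{itemize}
\end{theorem}

Under (C5) and (C6) with $\mathcal K_j\ge2$, we have $\kappa\ge C_3/\sqrt T$ and may take $r\gtrsim n$. If the coefficient functions stay bounded, then $\Delta=O(1)$, and each half of \eqref{eq:concl} has probability at most $e^{-cn}$ for some $c>0$ and all large $n$. The case $r=1$ also rules out the weaker reading in which consistency is claimed for one subject at a time.

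The proof uses the classical hypercube testing argument \citep[see][Chapter~2]{tsybakov2009}. The extra step is to handle the words ``some local minimizer'', since the minimizer need not be unique. For this we adapt the fact that two lasso solutions cannot have opposite signs \citep{tibshirani2013}.

\medskip
\noindent\textbf{Example.} Let $p=T=\sigma=1$, $\alpha=0$ and $d=3$. Set $\beta_{i1}=1$ for odd $i$ and $\beta_{i1}=-1$ for even $i$. Let $e_1=1,e_2,\dots$ be the orthonormal cosine basis of $L_2[0,1]$, let $V_1,V_2,\dots$ be i.i.d.\ uniform on $[-1,1]$, and take
\[
X_1=1+\sum_{k\ge1}2^{-k}V_ke_k,\qquad M=\lceil n^{1/4}\rceil,\qquad \phi_n=n^{-5/4},\qquad \lambda_n=n^{-9/5}.
\]
Conditions (C1), (C2), (C3), (C5) and (C6) hold, with $C_X=2$, $\psi_1=3$ and $\psi_2=4$. The entries of $\bm\gamma_{i1}$ sum to $\int X_{i1}\ge1/2$, so $\bm\gamma_{i1}^T\bm\gamma_{i1}\ge1/\{4(M+3)\}$. Hence (C4) holds if $M^{-1/2}$ is replaced by $M^{-1}$. It also holds as printed if $\bm B$ is replaced by $\sqrt M\bm B$, which changes neither $\Sp$ nor $Q_n$. By Theorem~\ref{thm:false}, this example refutes both amended versions of Theorem~\ref{thm:main}.

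\subsection{Consistency with Truncated Fusion}

To obtain \eqref{eq:concl} in a nonvacuous setting, we keep (C1) and (C5) and replace the other conditions by the following three.

\medskip
(D1) The $\beta_{ij}$ belong to a finite subset of the Sobolev space $H^2[0,T]$ that does not depend on $n$.

(D2) $\operatorname{Var}\big(\sum_j\ip{X_j}{h_j}\big)>0$ for every nonzero $(h_1,\dots,h_p)\in L_2[0,T]^p$.

(D3) $n\phi_n\to0$, $\ n\phi_n\gtrsim n^{-1/2}+M^{-2}$, $\ n^2\lambda_n/\sqrt{M\log n}\to\infty$, and $\tau_n\to0$.
\medskip

Condition (D1) implies (C6) and asks for two weak derivatives, which (C2) does not always provide. Condition (D2) is the usual identifiability assumption in functional regression. In (D3), the effective smoothing parameter is $n\phi_n$, because the roughness penalty is summed over subjects. The example above satisfies all three conditions for any $\tau_n\to0$.

\begin{theorem}\label{thm:repair}
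Under Conditions (C1), (C5) and (D1) to (D3), there is a sequence $\xi_n\to0$ such that, with probability tending to one, the oracle estimator is a local minimizer of $Q_n^\tau$ and satisfies \eqref{eq:concl}. If $\mathcal K_j=1$ for all $j$, the same holds for the original loss $Q_n$.
\end{theorem}

The closest earlier result is that of \citet[Theorems~1 and~2]{sunliu2022}, who treat one covariate with a concave penalty and state $L_2$ rates. Theorem~\ref{thm:repair} allows covariate-specific partitions and gives convergence in the supremum norm, without a rate. Its proof combines the subgroup-averaging argument of \citet{ma2017} with a compactness inequality of Ehrling type, a standard device in regularization theory. It needs no eigenvalue bounds for spline design matrices.

\section{Discussion}\label{sec:disc}

The consistency theorem for HFGM is vacuous as printed, and it is false once (C4) is made satisfiable. Truncating the penalty restores its conclusion, but only as a statement about the existence of a local minimizer. That minimizer is defined through the true labels. By the remark at the end of Section~S2, when the model is heterogeneous no data-based rule can select it with high probability for every arrangement of the labels. A usable guarantee of exact recovery thus needs more information per subject, such as repeated responses or a growing signal-to-noise ratio. Our results do not address the logistic model, the pre-clustering theorem or the empirical findings of \citet{sun2026}.

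\section*{Supplementary Materials}

\subsection*{S1\quad Proof of Theorem~\ref{thm:main}}

By the Cauchy--Schwarz inequality, \eqref{eq:B} and (C1), almost surely for all $i$ and $j$,
\[
\bm\gamma_{ij}^T\bm\gamma_{ij}=\sum_l\Big(\int B_lX_{ij}\Big)^2
\le\sum_l\Big(\int B_l\Big)\Big(\int B_lX_{ij}^2\Big)
\le\frac{(d+1)T}{M}\,\|X_{ij}\|_2^2\le\frac{(d+1)TC_X^2}{M}.
\]
Together with (C4), this gives $M=O(1)$, whereas (C3) gives $M\to\infty$. No model satisfies the hypotheses, so the theorem holds. \qed

\subsection*{S2\quad Proof of Theorem~\ref{thm:false}}

Since $Q_n$ is convex, its local minimizers are global. We first compare two of them.

\begin{lemma}\label{lem:two}
Let $(\hat\alpha,\hat\beta)$ and $(\tilde\alpha,\tilde\beta)$ minimize $Q_n$ for the same data. For any $i\ne i'$ and $j$, put $u=\hat\beta_{ij}-\hat\beta_{i'j}$ and $v=\tilde\beta_{ij}-\tilde\beta_{i'j}$. Then $uv\ge0$ on $[0,T]$, and $u-v$ is affine.
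\end{lemma}

\begin{proof}
Every summand of $Q_n$ is convex, and the value of $Q_n$ at the midpoint of the two minimizers cannot be below the minimum. So the midpoint convexity inequality is an equality for every summand. For the fusion term this says $\|u+v\|_1=\|u\|_1+\|v\|_1$, which gives $uv\ge0$ everywhere by continuity. For the roughness terms, strict convexity of $\|\cdot\|_2^2$ gives $\hat\beta_{kj}''=\tilde\beta_{kj}''$ for every $k$, so $(u-v)''=0$.
\end{proof}

\noindent\emph{Step 1: relabeling.}
Choose distinct subjects $i_0,\dots,i_r$ in the first subgroup and $i_0',\dots,i_r'$ in the second, with $I=\{i_l,i_l':1\le l\le r\}$. For $s\in\{0,1\}^r$, let $\pi_s$ be the permutation that exchanges $i_l$ and $i_l'$ for each $l\ge1$ with $s_l=1$. Let $P_s$ be the law of the data when subject $i$ has the $p$ coefficient functions of subject $\pi_s(i)$. Thus $P_0$ is the true law.

Let $A_s$ and $A_s'$ be the events (a) and (b), with the true coefficients and partition replaced by the relabeled ones. These events are measurable, being projections of $\sigma$-compact sets in the finitely many variables $(Y_i,\bm\gamma_{ij},a,f)$. Permuting the subjects by $\pi_s$ carries $P_0$ to $P_s$ and minimizers to minimizers. Hence
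\begin{equation}\label{eq:sym}
P_s(A_s)=P_0(A_0)\quad\text{and}\quad P_s(A_s')=P_0(A_0')\qquad\text{for all }s.
\end{equation}

\noindent\emph{Step 2: each family of events is pairwise disjoint.}
Let $s\ne s'$, and assume without loss of generality that $s_l=0$ and $s_l'=1$ for some $l$.

Suppose that $\hat\beta$ witnesses $A_s$ and $\tilde\beta$ witnesses $A_{s'}$. Take $t$ with $|\beta_{i_lj}(t)-\beta_{i_l'j}(t)|=\kappa$. All estimation errors at $i_l$ and $i_l'$ are below $\kappa/2$, so $\hat\beta_{i_lj}(t)-\hat\beta_{i_l'j}(t)$ and $\tilde\beta_{i_lj}(t)-\tilde\beta_{i_l'j}(t)$ have strictly opposite signs. This contradicts Lemma~\ref{lem:two}.

Suppose next that $\hat\beta$ witnesses $A_s'$ and $\tilde\beta$ witnesses $A_{s'}'$. Then $u=\hat\beta_{i_0j}-\hat\beta_{i_0'j}$ and $v=\tilde\beta_{i_0j}-\tilde\beta_{i_0'j}$ are nonzero functions, and the corresponding differences for the pair $(i_l,i_l')$ are $u$ and $-v$. Applying Lemma~\ref{lem:two} to both pairs shows that $uv=0$ on $[0,T]$ and that $u-v$ and $u+v$ are affine. Thus $u$ and $v$ are nonzero polynomials whose product vanishes on an interval, which is impossible.

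\medskip
\noindent\emph{Step 3: disjoint events cannot all be likely.}
The covariates have the same law under every $P_s$, so we condition on them. The density of the responses under $P_s$ then has the form $g\prod_{l=1}^r g_{l,s_l}$. Here $g$ is the density of the responses outside $I$, and $g_{l,0},g_{l,1}$ are the two possible densities of $(Y_{i_l},Y_{i_l'})$. The latter are normal with covariance $\sigma^2\bm I_2$, and their means are at a distance $\mu_l\le\sqrt2\Delta$. For any pairwise disjoint events $E_s$,
\begin{equation}\label{eq:test}
\sum_sP_s(E_s\mid X)\le\int g\prod_{l=1}^r\max(g_{l,0},g_{l,1})
=\prod_{l=1}^r2\Phi\Big(\frac{\mu_l}{2\sigma}\Big)\le2^r\,\Phi\Big(\frac{\Delta}{\sqrt2\sigma}\Big)^r .
\end{equation}
Apply this with $E_s=A_s$ and with $E_s=A_s'$, take expectations, and use \eqref{eq:sym}. \qed

\medskip
\noindent\textbf{Remark.} The $2^r$ relabeled partitions are distinct, since $i_0$ and $i_0'$ never move. So \eqref{eq:test} also applies to the events that an arbitrary estimator returns the $s$-th partition. Every estimator therefore succeeds with probability at most $\Phi(\Delta/(\sqrt2\sigma))^r$ for at least one arrangement of the labels.

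\subsection*{S3\quad Proof of Theorem~\ref{thm:repair}}

Below, $C$ and $c$ denote positive constants that do not depend on $n$ or $M$. We need two preparatory lemmas.

\begin{lemma}\label{lem:spline}
(i) Every $h\in\Sp$ satisfies $\|h\|_2\le C\sqrt M\,\|h\|_1$.

(ii) For every $g\in H^2[0,T]$, there is $g^*\in\Sp$ with $\|(g^*)''\|_2\le\|g''\|_2$ and $\|g-g^*\|_\infty\le C\|g''\|_2/M$.
\end{lemma}

\begin{proof}
(i) All norms on polynomials of degree at most $d$ are equivalent. Rescaling each knot interval gives $\|h\|_\infty\le CM\|h\|_1$. Now use $\|h\|_2^2\le\|h\|_\infty\|h\|_1$.

(ii) Let $\Pi$ be the $L_2$ projection onto $\mathcal S_{d-2,M}$, and let $k_t(x)=\max(t-x,0)$. Define $g^*(t)=g(0)+g'(0)t+\ip{k_t}{\Pi g''}$. Then $(g^*)''=\Pi g''$, which gives $g^*\in\Sp$ and the first bound. By Taylor's formula, $g(t)-g^*(t)=\ip{k_t-\Pi k_t}{g''}$. Let $N_l$ be the B-splines of degree $d-2$, and pick $x_l\in[0,T]$ in the support of $N_l$. Since $k_t$ is 1-Lipschitz, \eqref{eq:B} in degree $d-2$ shows that $\sum_lk_t(x_l)N_l$ is uniformly within $C/M$ of $k_t$. Hence $\|k_t-\Pi k_t\|_2\le C/M$.
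\end{proof}

Let $Z_i=(1,X_{i1},\dots,X_{ip})$, which is a bounded random element of the Hilbert space $\mathcal H=\mathbb R\times L_2[0,T]^p$. For $\delta=(a,h_1,\dots,h_p)$ with all $h_j\in H^2[0,T]$, put
\[
|\delta|=\max\{|a|,\|h_1\|_\infty,\dots,\|h_p\|_\infty\},\qquad
R(\delta)=\sum_j\|h_j''\|_2^2,\qquad q(\delta)=E\ip{Z_1}{\delta}^2 .
\]
The form $q$ is defined and continuous on all of $\mathcal H$. By (D2), it vanishes only at zero.

\begin{lemma}\label{lem:compact}
For every $\omega>0$, there is $C_\omega$ such that $|\delta|^2\le\omega R(\delta)+C_\omega q(\delta)$ for all such $\delta$.
\end{lemma}

\begin{proof}
Otherwise there are $\delta_k$ with $|\delta_k|=1$, $R(\delta_k)\le1/\omega$ and $q(\delta_k)\to0$. The mean value theorem gives $\|h'\|_\infty\le2\|h\|_\infty/T+\sqrt T\|h''\|_2$, so the functional components of the $\delta_k$ are uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly. Its limit is nonzero and has $q=0$, a contradiction.
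\end{proof}

\noindent\emph{Step 1: the oracle estimator is consistent.}
Let $(\hat\alpha,\hat\beta)$ be the oracle estimator, and put
\[
\delta_i=(\hat\alpha-\alpha,\hat\beta_{i1}-\beta_{i1},\dots,\hat\beta_{ip}-\beta_{ip}),\qquad D=\max_i|\delta_i|,\qquad\rho_n=n\phi_n .
\]
Take $\beta^*_{ij}$ from Lemma~\ref{lem:spline}(ii), and let $\eta_i=\sum_j\ip{X_{ij}}{\beta_{ij}-\beta_{ij}^*}$. By (C1) and (D1), $|\eta_i|\le C/M$. The point $(\alpha,\beta^*)$ lies in the oracle subspace, so $G_n(\hat\alpha,\hat\beta)\le G_n(\alpha,\beta^*)$. Expanding the squares and using $R(\delta_i)\le2\sum_j\|\hat\beta_{ij}''\|_2^2+C$, we obtain
\begin{equation}\label{eq:basic}
\frac1n\sum_i\Big\{\ip{Z_i}{\delta_i}^2+\frac{\rho_n}2R(\delta_i)\Big\}
\le\frac2n\sum_i\epsilon_i\ip{Z_i}{\delta_i}+\frac1n\sum_i(2\epsilon_i\eta_i+\eta_i^2)+C\rho_n .
\end{equation}
The middle term on the right is $O_P(n^{-1/2}+M^{-2})$.

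The common refinement of $\G_1,\dots,\G_p$ has a bounded number of nonrandom cells, and $\delta_i$ is constant on each cell $J$. The two averages
\[
\frac1n\sum_{i\in J}\epsilon_iZ_i\qquad\text{and}\qquad\frac1n\sum_{i\in J}\{Z_i\otimes Z_i-E(Z_1\otimes Z_1)\}
\]
have independent centered terms. Their expected squared norms, in $\mathcal H$ and in the Hilbert--Schmidt norm respectively, are therefore at most $C/n$. Since $\|\delta_i\|_{\mathcal H}\le CD$, the first term on the right of \eqref{eq:basic} is $O_P(n^{-1/2})D$. For the same reason, replacing $\ip{Z_i}{\delta_i}^2$ by $q(\delta_i)$ on the left costs $O_P(n^{-1/2})D^2$. By (D3), there is thus a nonnegative $U_n=O_P(1)$ with
\[
\frac1n\sum_i\{q(\delta_i)+\rho_nR(\delta_i)\}\le\rho_nU_n(1+D^2).
\]
The maximum defining $D$ is attained by every member of some true subgroup, which has at least $cn$ members by (C5). Hence Lemma~\ref{lem:compact} gives, for every $\omega>0$,
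\[
cD^2\le\frac1n\sum_i|\delta_i|^2\le(\omega+C_\omega\rho_n)\,U_n(1+D^2).
\]
Letting $n\to\infty$ and then $\omega\to0$ shows that $D^2/(1+D^2)\to0$ in probability. So there is a nonrandom sequence $\xi_n\to0$ with $\Pr(D<\xi_n)\to1$.

\medskip
\noindent\emph{Step 2: the oracle estimator is a local minimizer.}
We work on the event that $D<\xi_n$ and $\max_i|\epsilon_i|\le2\sigma\sqrt{\log n}$. Its probability tends to one by Step~1 and the Gaussian tail bound. Let $n$ be large. By (D1), whenever $\beta_{ij}\ne\beta_{i'j}$,
\[
\|\hat\beta_{ij}-\hat\beta_{i'j}\|_1\ge c-2T\xi_n>\tau_n .
\]
Within true subgroups the oracle functions coincide, so \eqref{eq:concl} holds.

For any $(a,f)$, let $\bar f_{ij}$ be the average of $f_{i'j}$ over the subgroup of $\G_j$ containing $i$. Define
\[
w_i=Y_i-a-\sum_j\ip{X_{ij}}{\bar f_{ij}},\qquad
W(f)=\sum_j\ \sum_{i\ne i':\,\beta_{ij}=\beta_{i'j}}\|f_{ij}-f_{i'j}\|_1 .
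\]
At the oracle estimator, $w_i=\epsilon_i-\ip{Z_i}{\delta_i}$. By continuity, there is a neighborhood of the oracle estimator on which $\max_i|w_i|\le3\sigma\sqrt{\log n}$, all between-subgroup $L_1$ distances exceed $\tau_n$, and all within-subgroup distances are below $\tau_n$. On this neighborhood,
\begin{equation}\label{eq:loc}
Q_n^\tau(a,f)-Q_n^\tau(\hat\alpha,\hat\beta)=G_n(a,f)-G_n(\hat\alpha,\hat\beta)+\lambda_nW(f).
\end{equation}
Averaging does not increase the roughness penalty, by Jensen's inequality. Using $(x-y)^2\ge x^2-2|x||y|$, (C1) and Lemma~\ref{lem:spline}(i), we get
\[
G_n(a,f)\ge G_n(a,\bar f)-\frac{C\sqrt{M\log n}}{n}\sum_{i,j}\|f_{ij}-\bar f_{ij}\|_1 .
\]
The last sum is at most $W(f)/(cn)$, by the triangle inequality and (C5). Moreover, $G_n(a,\bar f)\ge G_n(\hat\alpha,\hat\beta)$, because $(a,\bar f)$ lies in the oracle subspace. Hence \eqref{eq:loc} is at least
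\[
\Big(\lambda_n-\frac{C\sqrt{M\log n}}{n^2}\Big)W(f),
\]
which is nonnegative for large $n$ by (D3). This proves local minimality. If all $\mathcal K_j=1$, there are no between-subgroup pairs, and $Q_n^\tau=Q_n$ on the neighborhood. \qed

\end{document}
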